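# Superconvergence beyond second order for optimal control problems with piecewise constant controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained linear-quadratic elliptic control problem on a convex domain is discretized by piecewise constant controls and linear finite elements on quasi-uniform meshes. The post-processing of Meyer and Rösch gives order $h^2$. We introduce a correction step that solves the same quadratic program again with a different linear term. It turns an $H^1$-error $\varepsilon$ of the state and adjoint state into an $L^2$-error $ch\varepsilon$, with no assumption on the active set. On uniform planar meshes, one step gives order $h^3$ if the optimal state and adjoint state belong to $H^3$. On general quasi-uniform meshes of polytopes, finitely many steps give any order below $k$ if they belong to $H^k$. For the Poisson equation on a rectangle, any order below four is reached if the target belongs to $H^2\cap H^1_0$ and the zero control is admissible. If the linear equations are solved exactly between the steps, then $m$ steps give order $h^{m+2}$ for every target in $L^2$.

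**Keywords:** linear-quadratic optimal control, control constraints, error estimates, superconvergence, defect correction, discrepancy.

**AMS subject classification:** 49M25, 65N30, 65B05, 11K38

## 1. Introduction

We study the approximation of the problem of minimizing

$$J(u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

under the state equation

$$Ay+a_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

and the constraints

$$a\le u\le b\quad\text{a.e. in }\Omega. \tag{1.3}$$

Here $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is elliptic, $\nu>0$, and $a<b$ are real numbers.

Piecewise constant controls and linear finite elements reduce this problem to a quadratic program with simple bounds. Its solution converges with order $h$, see Falk [12]. Meyer and Rösch [17] proved that projecting the scaled discrete adjoint state onto $[a,b]$ gives a control of order $h^2$. They assumed that the elements on which the optimal control has a kink cover an area $O(h)$.

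Their result has been extended to nonconvex domains by Apel, Rösch, and Winkler [1], to the Stokes equations by Rösch and Vexler [20], to nonconforming methods by Droniou, Nataraj, and Shylaja [11], and to pointwise tracking by Behringer, Meidner, and Vexler [4]. The order in these papers is at most two.

Higher orders are available if the optimization itself is carried out in richer spaces. One possibility is the variational discretization of Hinze [15] with elements of higher degree, see Sevilla and Wachsmuth [22]. Another is the mass lumping of Rösch and Wachsmuth [21], which reaches order up to four with higher-order elements on locally refined meshes. To our knowledge, no order above two has been proved under pointwise bounds for a method that solves only the discrete problem of [17].

We construct such a method. Its basic step solves that problem again, with the same mesh, Hessian and bounds. One step raises the order from two to three on uniform meshes, under $H^3$-regularity. Repeated steps give higher orders on unstructured meshes, under the conditions of Theorems 2.4 and 2.5. None of these results needs strict complementarity or any information on the active set.

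The difficulty lies in the kinks of the projection. The natural correction, which represents a predicted adjoint state by its cell averages, may gain no power of $h$ (Example 1). We instead choose one value per cell so that the *distribution of values* of the prediction is reproduced on all scales simultaneously.

The construction uses several known ideas. The residual form of the step comes from defect correction and two-grid methods [6, 23, 24]. The use of quadratic interpolation is classical for linear equations [16]. Modifying a nonlinearity through the distribution of an added signal is known as dithering [25]. Our deterministic choice of values uses the rounding method of Beck and Fiala [3], with dyadic intervals as in Beck [2]. Our random choice is stratified sampling [14].

Section 2 describes the method and states the theorems. Section 3 collects the lemmas, and section 4 proves the theorems. Section 5 gives analytical examples concerning sharpness and regularity.

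## 2. Discretization and superconvergence results

The domain $\Omega\subset\mathbb R^d$ is bounded and convex. It is either a polytope with $d\in\{2,3\}$ or a planar domain of class $C^{1,1}$. The matrix $(a_{ij})$ is symmetric, Lipschitz continuous and uniformly positive definite. We assume $0\le a_0\in L^\infty(\Omega)$ and $y_d\in L^2(\Omega)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and we set $\|v\|_{-1}=\sup_{0\ne z\in H_0^1}(v,z)/\|\nabla z\|$. Functions in $H^1_0(\Omega)$ are extended by zero. Let $B$ be the bilinear form of $A+a_0$, let $S$ be the solution operator of (1.2), and put $\Pi t=\max(a,\min(b,t))$. The optimal solution is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi\bar q,\quad\text{where }\bar q=-\bar p/\nu. \tag{2.1}$$

We use the following assumptions on the meshes.

**(A1)** The triangulations are conforming, shape regular and quasi-uniform.

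**(A2)** A polytope is triangulated exactly. For a curved domain, the triangles cover a convex polygon $\Omega_h$ and the boundary nodes lie on $\Gamma$. Each boundary triangle is then enlarged to a curved cell reaching $\Gamma$, as in [17].

The cells form a partition $\mathcal T_h$ of $\Omega$. Their largest diameter is $h\le1$, so $ch^d\le|T|\le h^d$. Let $U_h$ be the space of cellwise constant functions, $U_h^{ad}$ its subset with values in $[a,b]$, and $Q$ the $L^2$-projection onto $U_h$. Let $V_h\subset H^1_0(\Omega)$ be the linear finite element space. In the curved case its functions vanish outside $\Omega_h$. We denote the $B$-orthogonal projection onto $V_h$ by $R_h$ and put $S_h=R_hS$.

**Lemma 2.1.** *For $f\in L^2(\Omega)$ and $v\in H_0^1(\Omega)$,*

$$\|Sf\|_{H^2}\le c\|f\|,\qquad \|(S-S_h)f\|\le ch^2\|f\|,\qquad \|v-R_hv\|\le ch\|\nabla v\|. \tag{2.2}$$

The first two estimates are standard, see [13, Theorem 3.2.1.2], [8] and [17, Lemma 3.1]. The third follows from

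$$(v-R_hv,f)=B(v,(S-S_h)f) \tag{2.3}$$

and $B((S-S_h)f,(S-S_h)f)=(f,(S-S_h)f)$.

**The discrete problem.** Given linear functionals $f,g$ on $V_h$ and $\sigma\in U_h$, consider

$$\min_{v_h\in U_h^{ad}}\ \tfrac12\|\eta_h\|^2+g(\eta_h)+\tfrac\nu2\|v_h-\sigma\|^2, \tag{2.4}$$

where $\eta_h\in V_h$ solves the first equation below. The unique solution and its adjoint state $\pi_h\in V_h$ are characterized by

$$\begin{aligned}
B(\eta_h,\varphi)&=(v_h,\varphi)+f(\varphi) &&\forall\varphi\in V_h,\\
B(\pi_h,\varphi)&=(\eta_h,\varphi)+g(\varphi) &&\forall\varphi\in V_h,\\
v_h&=\Pi(\sigma-Q\pi_h/\nu).
\end{aligned} \tag{2.5}$$

After elimination of $\eta_h$, the data $f,g,\sigma$ affect only the linear and constant terms of the quadratic program.

For $f=0$, $g=-(y_d,\cdot)$ and $\sigma=0$, this is the discrete problem of [17]. We denote its state and adjoint state by $y^0$ and $p^0$. Then $u^0=\Pi(-p^0/\nu)$ is the post-processed control of [17].

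**Samples.** Fix a half-open cube of side $2^Lh$, $L\in\mathbb N_0$, that contains $\Omega$. For $0\le j\le L$, let $\mathcal K_j$ be the family of its dyadic subcubes of side $2^jh$. Fix an interior point $x_T$ of every cell and put

$$\omega_K=\bigcup\{T\in\mathcal T_h:\ x_T\in K\}.$$

Let $q:\Omega\to\mathbb R$ be measurable. We call $\sigma\in U_h$ a *balanced sample* of $q$ if

$$\Big|\,|\{x\in\omega_K:q(x)\le t\}|-|\{x\in\omega_K:\sigma(x)\le t\}|\,\Big|\le80\,(j+1)^4h^d \tag{2.6}$$

for all $t\in\mathbb R$, $0\le j\le L$ and $K\in\mathcal K_j$. Lemma 3.1 constructs such a sample for every $q$.

A *random sample* is defined by $\sigma|_T=q(X_T)$, where the points $X_T$ are independent and uniformly distributed in the cells.

**The correction step.** Let a prediction $(\hat y,\hat p)\in H^1_0(\Omega)^2$ be given.

1. Choose a balanced sample $\sigma$ of $\hat q=-\hat p/\nu$.
2. Solve (2.4) with
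$$f(\varphi)=(\Pi\hat q-\Pi\sigma,\varphi)-B(\hat y,\varphi),\qquad g(\varphi)=(\hat y-y_d,\varphi)-B(\hat p,\varphi). \tag{2.7}$$
3. Set $y^+=\hat y+\eta_h$, $\ p^+=\hat p+\pi_h$ and $u^+=\Pi(-p^+/\nu)$.

The integrals in (2.7) are computed once, before the optimization, and are assumed exact. For the piecewise quadratic predictions of Theorem 2.3, they are of the type treated in [22].

We measure errors by
$$\mathcal E(u,y,p)=\|\bar u-u\|+\|\bar y-y\|+\|\bar p-p\|.$$

**Theorem 2.2.** *Assume (A1) and (A2). For every prediction,*

$$\mathcal E(u^+,y^+,p^+)\le ch\big(\|\nabla(\bar y-\hat y)\|+\|\nabla(\bar p-\hat p)\|\big). \tag{2.8}$$

*The constant is independent of $h$, $y_d$, $a$, $b$ and the prediction.*

The next three theorems use different predictions. Their constants may depend on the data and on the number of steps, but not on $h$. The first concerns uniform meshes.

**(U)** The domain is a polygon, any two triangles with a common edge form a parallelogram, and $\mathcal T_h$ arises from a triangulation $\mathcal T_{2h}$ by joining edge midpoints.

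Under (U), let $I^{(2)}$ denote piecewise quadratic Lagrange interpolation on $\mathcal T_{2h}$. Its nodes are the vertices of $\mathcal T_h$.

**Theorem 2.3.** *Assume (A1), (A2), (U) and $\bar y,\bar p\in H^3(\Omega)$. One correction step with $\hat y=I^{(2)}y^0$ and $\hat p=I^{(2)}p^0$ gives*

$$\|\bar u-u^+\|\le\mathcal E(u^+,y^+,p^+)\le ch^3.$$

On unstructured meshes of a polytope, we predict by a least-squares fit. Fix a real number $k>2$. Let $P_H$ be the $L^2$-projection onto the continuous piecewise polynomials of degree $\lceil k\rceil-1$ with zero boundary values. The underlying mesh is taken from a fixed family satisfying (A1) and has size comparable to $H$. Put

$$r_m=k-(k-2)\Big(1-\frac1k\Big)^m,\qquad H_m=h^{r_m/k}.$$

The exponents increase from $r_0=2$ towards $k$.

**Theorem 2.4.** *Let $\Omega$ be a convex polytope and assume (A1) and (A2). Suppose that one of the following conditions holds.*

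*(i) $\bar y,\bar p\in H^k(\Omega)$.*

*(ii) $\Omega$ is a rectangle, $A=-\Delta$, $a_0=0$, $a\le0\le b$, $y_d\in H^2(\Omega)\cap H^1_0(\Omega)$, and $3<k<4$.*

*Define $(u^{m+1},y^{m+1},p^{m+1})$ by the correction step with prediction $(P_{H_m}y^m,P_{H_m}p^m)$. Then*

$$\|\bar u-u^m\|\le c_mh^{r_m},\qquad m=0,1,2,\dots$$

In Theorems 2.3 and 2.4, every differential equation is solved in $V_h$. If more accurate linear solves are allowed between the steps, no additional regularity is needed. Let $S_W$ be the Galerkin solution operator for a closed subspace $W\subset H_0^1(\Omega)$, and put

$$E_W=\inf_{w\in W}\|\nabla(\bar y-w)\|+\inf_{w\in W}\|\nabla(\bar p-w)\|.$$

**Theorem 2.5.** *Assume (A1) and (A2). Define $(u^{m+1},y^{m+1},p^{m+1})$ by the correction step with prediction $(S_Wu^m,\,S_W(y^m-y_d))$. Then*

$$\mathcal E(u^m,y^m,p^m)\le c_m\big(h^{m+2}+hE_W\big).$$

*In particular, the order is $h^{m+2}$ for $W=H^1_0(\Omega)$.*

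**Remark 2.6.** All four theorems also hold for random samples, drawn independently in each step, if the error is replaced by its root mean square. We prove both versions together. A random sample costs one point evaluation per cell. Our construction of a balanced sample needs a polynomial number of arithmetic operations once cellwise quantiles are known.

## 3. Auxiliary results

We begin with the construction of the samples.

**Lemma 3.1.** *Every measurable function $q:\Omega\to\mathbb R$ has a balanced sample.*

*Proof.* Let $N$ be the number of cells. For $T\in\mathcal T_h$ and $1\le i\le N$, define the quantile

$$t_{T,i}=\inf\big\{t:\ |\{x\in T:q(x)\le t\}|\ge(i-\tfrac12)|T|/N\big\}.$$

For a vector $\lambda=(\lambda_{T,i})$ and a set $R$ of indices, put $\mu_\lambda(R)=\sum_{(T,i)\in R}|T|\lambda_{T,i}$. Let

$$I_K=\{(T,i):x_T\in K\},\qquad I_K(t)=\{(T,i)\in I_K:t_{T,i}\le t\}.$$

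For the constant vector $\lambda^0=1/N$, the definition of the quantiles gives

$$\big|\mu_{\lambda^0}(I_K(t))-|\{x\in\omega_K:q(x)\le t\}|\big|\le|\omega_K|/N\le h^d. \tag{3.1}$$

We will round $\lambda^0$ to a vector that selects one index per cell.

First we specify the sums to be controlled. Let $K\in\mathcal K_j$. The set $\omega_K$ lies in the closed concentric cube $3K$ of triple side length, so $\mu_{\lambda^0}(I_K)\le27\cdot2^{jd}h^d$. Each index has mass at most $h^d$. Order $I_K$ by increasing $t_{T,i}$ and cut it into $2^{jd}$ consecutive blocks, possibly empty, each of mass at most $28h^d$.

A *row* of $K$ is the union of the blocks whose numbers form a dyadic subinterval of $\{1,\dots,2^{jd}\}$. We give every such row $R$ the threshold $\beta_R=12(j+1)^3$. Each index $\alpha$ lies in $jd+1\le3(j+1)$ rows of level $j$. Hence

$$\sum_{R\ni\alpha}\frac1{\beta_R}\le\frac14\sum_{j\ge0}\frac1{(j+1)^2}<\frac12. \tag{3.2}$$

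Starting from $\lambda^0$, we now modify $\lambda$ while keeping $0\le\lambda\le1$ and $\sum_i\lambda_{T,i}=1$ for every cell. Call an index *free* if $0<\lambda_\alpha<1$. Call a row *large* if it contains more than $\beta_R$ free indices.

Suppose there are $n>0$ free indices. By (3.2), fewer than $n/2$ rows are large. A cell with a free index has at least two, so there are at most $n/2$ such cells. Therefore some nonzero direction, supported on the free indices, preserves all cell sums and the masses $\mu_\lambda(R)$ of all large rows. Move in this direction until a free entry reaches $0$ or $1$, and repeat.

The process ends with a vector $\lambda$ that selects one index $i(T)$ per cell. Set $\sigma|_T=t_{T,i(T)}$. Then $\mu_\lambda(I_K(t))=|\{x\in\omega_K:\sigma(x)\le t\}|$. The mass of a row changes only after at most $\beta_R$ of its indices remain free, so

$$|\mu_\lambda(R)-\mu_{\lambda^0}(R)|\le\beta_Rh^d.$$

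The initial segment $I_K(t)$ is a disjoint union of at most $3(j+1)$ rows and a subset of one block. That block is itself a row, so its mass is at most $(28+12(j+1)^3)h^d$ for both vectors. Together with (3.1), this bounds the left-hand side of (2.6) by

$$\big(1+36(j+1)^4+28+12(j+1)^3\big)h^d\le80(j+1)^4h^d.\qquad\square$$

For a function $q$, an element $\sigma\in U_h$ and $e\in H_0^1(\Omega)$, define the defect

$$\delta=\big[\Pi(q+e)-\Pi q\big]-\big[\Pi(\sigma+Qe)-\Pi\sigma\big]. \tag{3.3}$$

It compares the continuous and discrete responses of the projection to the increment $e$.

For $v\in H_0^1(\Omega)$, let $v_K$ be its mean over the cube $K$. Define $v^\circ\in U_h$ by $v^\circ=v_K$ on $\omega_K$ for $K\in\mathcal K_0$. Poincaré's inequality on the cubes $3K$, which have bounded overlap, yields

$$\|v-Qv\|\le\|v-v^\circ\|\le ch\|\nabla v\|. \tag{3.4}$$

The next lemma is the main estimate. It requires no regularity of $q$.

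**Lemma 3.2.** *If $\sigma$ is a balanced sample of $q$, then*

$$\|\delta\|_{-1}\le ch\|\nabla e\|\qquad\text{for all }e\in H_0^1(\Omega),$$

*with a constant depending only on $\Omega$.*

*Proof.* For $t\in\mathbb R$ put

$$F(x,t)=\Pi(q(x)+t)-\Pi q(x)-\Pi(\sigma(x)+t)+\Pi\sigma(x),\qquad F_K(t)=\int_{\omega_K}F(x,t)\,dx.$$

Then $|F(x,t)|\le2|t|$, and Fubini's theorem gives

$$F_K(t)=\int_0^t\Big(|\omega_K\cap\{a<q+\tau\le b\}|-|\omega_K\cap\{a<\sigma+\tau\le b\}|\Big)d\tau.$$

Thus $F_K(0)=0$. By (2.6), for $K\in\mathcal K_j$ the function $F_K$ has Lipschitz constant at most $\Lambda_j=160(j+1)^4h^d$.

Fix $z\in H^1_0(\Omega)$ and define

$$Z_j=\sum_{K\in\mathcal K_j}F_K(e_K)\,z_K.$$

On the finest level, $Z_0=(F(\cdot,e^\circ),z^\circ)$. From (3.4) and Friedrichs' inequality we obtain

$$\|\delta-F(\cdot,e^\circ)\|\le\|e-e^\circ\|+\|Qe-e^\circ\|\le ch\|\nabla e\|,\qquad \|F(\cdot,e^\circ)\|\le c\|\nabla e\|.$$

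Applying (3.4) also to $z$, we find

$$|(\delta,z)-Z_0|\le ch\|\nabla e\|\|\nabla z\|. \tag{3.5}$$

Now let $j<L$ and $H=2^jh$, and denote the parent of $K\in\mathcal K_j$ by $K'$. Since $F_{K'}$ is the sum of the functions $F_K$ over its children,

$$\begin{aligned}
|Z_j-Z_{j+1}|&=\Big|\sum_{K\in\mathcal K_j}\big(F_K(e_K)z_K-F_K(e_{K'})z_{K'}\big)\Big|\\
&\le\Lambda_j\sum_{K\in\mathcal K_j}\big(|e_K-e_{K'}|\,|z_K|+|e_{K'}|\,|z_K-z_{K'}|\big).
\end{aligned}$$

For $v=e$ and $v=z$, the inequalities of Poincaré and Jensen give

$$H^d\sum_{K\in\mathcal K_j}|v_K-v_{K'}|^2\le cH^2\|\nabla v\|^2,\qquad H^d\sum_{K\in\mathcal K_j}\big(|v_K|^2+|v_{K'}|^2\big)\le2\|v\|^2.$$

The Cauchy–Schwarz inequality therefore yields

$$|Z_j-Z_{j+1}|\le c\Lambda_jH^{1-d}\|\nabla e\|\|\nabla z\|\le c\,\frac{(j+1)^4}{2^{j(d-1)}}\,h\,\|\nabla e\|\|\nabla z\|. \tag{3.6}$$

On the top level, with $H=2^Lh$, we have $|Z_L|\le\Lambda_LH^{-d}\|e\|\|z\|$ and $\|e\|\le H\|\nabla e\|$. So $|Z_L|$ obeys the bound (3.6) with $j=L$. Since $d\ge2$, these bounds are summable in $j$. Adding them to (3.5) proves the lemma. $\square$

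**Lemma 3.3.** *If $\sigma$ is a random sample of $q$, then for every fixed $e\in H_0^1(\Omega)$,*

$$\big(\mathbb E\|S_h\delta\|^2\big)^{1/2}\le ch\|\nabla e\|.$$

*Proof.* Put $\Phi=\Pi(q+Qe)-\Pi q$, so that $\|\Phi\|\le\|e\|$. With $\xi_T=(Q\Phi)|_T-\Phi(X_T)$, we have

$$\delta=\big[\Pi(q+e)-\Pi(q+Qe)\big]+(\Phi-Q\Phi)+\sum_T\xi_T1_T.$$

By (3.4), the first term has $L^2$-norm at most $ch\|\nabla e\|$. Also $\|\Phi-Q\Phi\|_{-1}\le ch\|e\|$, because $(\Phi-Q\Phi,z)=(\Phi,z-Qz)$.

The variables $\xi_T$ are independent, have mean zero, and satisfy $\mathbb E\xi_T^2\le|T|^{-1}\|\Phi\|^2_{L^2(T)}$. Since $S$ maps $L^2$ boundedly into $H^2\subset L^\infty$, duality gives $\|S1_T\|\le c|T|$. By (2.2), it follows that $\|S_h1_T\|^2\le c(|T|^2+h^4|T|)\le ch^2|T|$. Hence

$$\mathbb E\Big\|\sum_T\xi_TS_h1_T\Big\|^2=\sum_T\mathbb E\xi_T^2\,\|S_h1_T\|^2\le ch^2\|e\|^2.\qquad\square$$

Next we prove stability of the step. For Theorem 2.4(ii), we need to measure the state error in a weaker norm. Let $s=2$, or let $d=2$ and $1<s\le2$. Define $\mathcal E_s$ like $\mathcal E$, with $\|\bar y-y\|_{L^s}$ in place of $\|\bar y-y\|$. Coercivity and Sobolev embedding give

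$$\|S_hv\|+\|\nabla S_hv\|\le c\|v\|_{-1}\le c\|v\|_{L^s}. \tag{3.7}$$

**Lemma 3.4.** *Carry out parts 2 and 3 of the correction step with an arbitrary $\sigma\in U_h$. Let $\delta$ be given by (3.3) with $q=\hat q$ and $e=\bar q-\hat q$. Put*

$$\rho_y=(I-R_h)(\bar y-\hat y),\quad \rho_p=(I-R_h)(\bar p-\hat p),\quad D=\|\rho_y\|_{L^s}+\|\rho_p\|+\|S_h\delta\|.$$

*Then*

$$\mathcal E_s(u^+,y^+,p^+)\le cD, \tag{3.8}$$

$$\|\nabla R_h(\bar y-y^+)\|+\|\nabla R_h(\bar p-p^+)\|\le c\,(D+\|\delta\|_{-1}). \tag{3.9}$$

*Proof.* Let $\theta=v_h-\Pi(\sigma+Qe)\in U_h$. Equations (2.1), (2.5) and (2.7) show that, for all $\varphi\in V_h$,

$$B(\bar y-y^+,\varphi)=(\delta-\theta,\varphi),\qquad B(\bar p-p^+,\varphi)=(\bar y-y^+,\varphi).$$

Because $y^+-\hat y$ and $p^+-\hat p$ belong to $V_h$, this means

$$\bar y-y^+=\rho_y+S_h(\delta-\theta),\qquad \bar p-p^+=\rho_p+S_h(\bar y-y^+). \tag{3.10}$$

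The function $\theta$ is a difference of two projections whose arguments differ by $Q(\bar p-p^+)/\nu$. We use $(\Pi t-\Pi t')^2\le(t-t')(\Pi t-\Pi t')$, (3.10) and the symmetry of $S_h$ to obtain

$$\nu\|\theta\|^2\le(\bar p-p^+,\theta)=\big(\rho_p+S_h\rho_y+S_h^2\delta,\theta\big)-\|S_h\theta\|^2. \tag{3.11}$$

By (3.7), we conclude that $\|\theta\|\le cD$. Now (3.10) bounds first $\|\bar y-y^+\|_{L^s}$ and then $\|\bar p-p^+\|$ by $cD$. Since $\|\bar u-u^+\|\le\|\bar p-p^+\|/\nu$, estimate (3.8) follows.

The two Ritz projections in (3.9) equal $S_h(\delta-\theta)$ and $S_h(\bar y-y^+)$. Thus (3.7) also gives (3.9). $\square$

The corrections start from the second-order estimate of [17]. We include a short proof that avoids the assumption on the active set.

**Lemma 3.5.** *The starting values satisfy*

$$\mathcal E(u^0,y^0,p^0)+\|\nabla(R_h\bar y-y^0)\|+\|\nabla(R_h\bar p-p^0)\|\le ch^2.$$

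*Proof.* Apply Lemma 3.4 with $\hat y=\hat p=0$, $\sigma=0$ and $s=2$. By (2.2), we have $\|\rho_y\|+\|\rho_p\|\le ch^2$. It remains to prove $\|\delta\|_{-1}\le ch^2$ for $\delta=\bar u-\Pi Q\bar q$.

The identity $2\Pi t=a+b+|t-a|-|t-b|$ gives

$$\delta=(\bar u-Q\bar u)+\tfrac12(G_a-G_b),\qquad G_\gamma=Q|\bar q-\gamma|-|Q(\bar q-\gamma)|.$$

Since $\|\bar u-Q\bar u\|\le\|\bar u-\Pi Q\bar q\|\le\|\bar q-Q\bar q\|$, two applications of (3.4) yield $\|\bar u-Q\bar u\|_{-1}\le ch^2$.

To estimate $G_\gamma$, take an extension of $\bar q$ in $H^2(\mathbb R^d)$ and put $w=\bar q-\gamma$. Let $Mv(x)$ be the mean of $v$ over the ball of radius $h$ about $x$. The quantity

$$\int_E|w|-\Big|\int_Ew\Big|=2\min\Big(\int_Ew_+,\int_Ew_-\Big)$$

increases with the set $E$. For $x\in T$, the closed ball contains $T$ and has comparable measure. Hence

$$0\le G_\gamma\le c\,(M|w|-|Mw|)\le c\,\big((M-I)|w|+|(M-I)w|\big).$$

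The operator $M-I$ annihilates constants, and its Fourier symbol is bounded by $ch^2|\xi|^2$. Moreover, $|w|-|\gamma|\in H^1(\mathbb R^d)$. We multiply by $|z|$, where $z\in H^1_0(\Omega)$, integrate and use Plancherel's theorem. This gives

$$|(G_\gamma,z)|\le ch^2\|\bar q\|_{H^2}\big(\|\nabla z\|+\|z\|\big).\qquad\square$$

The last lemma is the classical supercloseness estimate of Oganesjan and Ruhovec [18]. We recall the proof by point symmetry, compare Brandts and Křížek [7]. Here $I_h$ denotes nodal interpolation into $V_h$.

**Lemma 3.6.** *Assume (U). For $v\in H^3(\Omega)\cap H_0^1(\Omega)$,*

$$\|\nabla(R_hv-I_hv)\|\le ch^2\|v\|_{H^3}.$$

*Proof.* Put $\rho=v-I_hv$, $w=R_hv-I_hv$ and $\mathsf A=(a_{ij})$. All triangles have the same three unit edge directions $\tau_1,\tau_2,\tau_3$. With the uniformly bounded matrix $G=(\sum_i\tau_i\tau_i^\top)^{-1}$, we have $\nabla w=\sum_i(\tau_i\cdot\nabla w)G\tau_i$.

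For an edge $E$ with direction $\tau_E$, the derivative $\tau_E\cdot\nabla w$ has the same constant value on the adjacent triangles. It vanishes if $E\subset\Gamma$. Denoting by $D_E$ the parallelogram around an interior edge, we get

$$\int_\Omega\mathsf A\nabla\rho\cdot\nabla w=\sum_{E\text{ interior}}(\tau_E\cdot\nabla w)\int_{D_E}\mathsf A\nabla\rho\cdot G\tau_E.$$

If $v$ is quadratic on $D_E$, then $\rho$ is even about the centre of $D_E$, so $\int_{D_E}\nabla\rho=0$. For general $v$, the Bramble–Hilbert lemma therefore gives $|\int_{D_E}\nabla\rho|\le ch^2|D_E|^{1/2}|v|_{H^3(D_E)}$. Replacing $\mathsf A$ by its value at the centre costs at most $ch^2|D_E|^{1/2}|v|_{H^2(D_E)}$.

We sum over the edges and use $\|\rho\|\le ch^2\|v\|_{H^2}$ for the term containing $a_0$. The result is $B(w,w)=B(\rho,w)\le ch^2\|v\|_{H^3}\|\nabla w\|$. $\square$

## 4. Superconvergence properties

*Proof of Theorem 2.2.* Let $s$ be as in Lemma 3.4 and suppose that

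$$\|v-R_hv\|_{L^s}\le ch\|\nabla v\|_{L^s}\qquad\text{for all }v\in H_0^1(\Omega). \tag{4.1}$$

Lemma 3.2 and (3.7) give $\|S_h\delta\|\le ch\|\nabla(\bar p-\hat p)\|$. The other two terms of $D$ are bounded by (4.1) and (2.2). Hence (3.8) yields

$$\mathcal E_s(u^+,y^+,p^+)\le ch\big(\|\nabla(\bar y-\hat y)\|_{L^s}+\|\nabla(\bar p-\hat p)\|\big). \tag{4.2}$$

For $s=2$, condition (4.1) is part of Lemma 2.1, and (4.2) is the assertion. None of the constants used involves $y_d$, $a$ or $b$. $\square$

For a random sample, Lemma 3.3 replaces Lemma 3.2 and gives (4.2) in root mean square. In an iteration, we apply this estimate conditionally on the earlier samples. By Minkowski's inequality, the recursions below then hold for the root mean square errors. This proves Remark 2.6 along with the theorems.

*Proof of Theorem 2.3.* We have $I^{(2)}I_h\bar y=I^{(2)}\bar y$. Equivalence of norms on a reference triangle gives $\|\nabla I^{(2)}w\|\le c\|\nabla w\|$ for $w\in V_h$. Therefore

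$$\|\nabla(\bar y-I^{(2)}y^0)\|\le\|\nabla(\bar y-I^{(2)}\bar y)\|+c\|\nabla(I_h\bar y-R_h\bar y)\|+c\|\nabla(R_h\bar y-y^0)\|.$$

The three terms are $O(h^2)$ by the interpolation estimate, Lemma 3.6 and Lemma 3.5, respectively. The same argument applies to $\bar p$. Theorem 2.2 now gives the bound $ch^3$. $\square$

*Proof of Theorem 2.4.* We first find an exponent $s$ for which (4.1) holds and

$$\bar y\in W^{k,s}(\Omega),\qquad\bar p\in H^k(\Omega). \tag{4.3}$$

In case (i), take $s=2$. In case (ii), choose $s\in(1,2]$ with $k<3+1/s$, and extend all functions periodically by odd reflection across the sides of the rectangle.

In case (ii), the function $\bar y-y_d$ belongs to $H^2\cap H_0^1$. Its reflection is therefore locally in $H^2$, and $\bar p\in H^4(\Omega)$. Bourdaud and Meyer [5] proved that $v\mapsto|v|$ maps $W^{t,s}(\mathbb R^2)$ into itself for $0<t<1+1/s$. After extension and localization, this gives $\bar u=\Pi\bar q\in W^{k-2,s}(\Omega)$.

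Since $\Pi0=0$, the trace of $\bar u$ vanishes. Its gradient lies in $W^{k-3,s}(\Omega)$, where $k-3<1/s$, and extension by zero is bounded on that space [13, section 1.4]. So the odd reflection of $\bar u$ is locally in $W^{k-2,s}$. Interior regularity for the Laplacian now gives (4.3).

Reflection also shows that $\|Sf\|_{W^{2,s'}}\le c\|f\|_{L^{s'}}$, where $s'$ is the conjugate exponent. Rannacher and Scott [19] proved, for the Laplacian on convex polygons with quasi-uniform meshes, that
$$\|\nabla(v-R_hv)\|_{L^{s'}}\le ch\|v\|_{W^{2,s'}}\qquad\text{for }v\in W^{2,s'}\cap H_0^1,\quad 2\le s'<\infty.$$
Inserting these two estimates into (2.3) proves (4.1).

We now treat both cases together. On quasi-uniform meshes, $P_H$ is bounded on $L^s$ uniformly in $H$, see [9]. For $s=2$ this is immediate. Let $J_H$ be Lagrange interpolation into the range of $P_H$. For $w\in L^2(\Omega)$, the inverse inequality and the interpolation estimates give

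$$\begin{aligned}
\|\nabla(\bar y-P_Hw)\|_{L^s}&\le\|\nabla(\bar y-J_H\bar y)\|_{L^s}+cH^{-1}\|P_H(J_H\bar y-w)\|_{L^s}\\
&\le c\big(H^{k-1}+H^{-1}\|\bar y-w\|_{L^s}\big).
\end{aligned}$$

The same estimate holds for $\bar p$ with exponent $2$. By (4.2), the errors $\varepsilon_m=\mathcal E_s(u^m,y^m,p^m)$ therefore satisfy

$$\varepsilon_{m+1}\le ch\big(H_m^{k-1}+H_m^{-1}\varepsilon_m\big).$$

Lemma 3.5 gives $\varepsilon_0\le ch^{r_0}$. If $\varepsilon_m\le c_mh^{r_m}=c_mH_m^k$, then

$$\varepsilon_{m+1}\le c_{m+1}h^{1+r_m(1-1/k)}=c_{m+1}h^{r_{m+1}}.$$

The assertion follows by induction. $\square$

*Proof of Theorem 2.5.* The errors of the prediction are

$$\bar y-\hat y=(S-S_W)\bar u+S_W(\bar u-u^m),\qquad \bar p-\hat p=(S-S_W)(\bar y-y_d)+S_W(\bar y-y^m).$$

Put $\varepsilon_m=\mathcal E(u^m,y^m,p^m)$. By Céa's lemma and the stability of $S_W$, both errors have $H^1$-norm at most $c(E_W+\varepsilon_m)$. Theorem 2.2 gives $\varepsilon_{m+1}\le ch(E_W+\varepsilon_m)$. Since $\varepsilon_0\le ch^2$ and $h\le1$, induction completes the proof. $\square$

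**Corollary 4.1.** *Let $\Omega$ be a convex polytope, assume (A1) and (A2), and let $\bar y,\bar p\in H^3(\Omega)$. If $W$ is the quadratic finite element space on $\mathcal T_h$, then one step of Theorem 2.5 gives $\|\bar u-u^1\|\le ch^3$.*

Indeed, $E_W\le ch^2$ in this case. Thus two linear solves with quadratic elements can replace assumption (U).

## 5. Examples

**Example 1.** *Theorem 2.2 is false if the sample is replaced by the cell averages $\sigma=Q\hat q$.*

Let $a=0$ and fix a nonzero function $0\le\psi\in C_c^\infty(\Omega)$. For a given mesh, choose $\hat q\in C_c^\infty(\Omega)$ with $Q\hat q=0$ such that $\hat q<0$ on at least half of every cell. For $\varepsilon>0$, set

$$\bar q=\hat q+\varepsilon\psi,\quad\bar p=-\nu\bar q,\quad\bar u=\Pi\bar q,\quad\bar y=S\bar u,\quad y_d=\bar y-(A+a_0)\bar p.$$

Then (2.1) holds. For the prediction $\hat y=\bar y$, $\hat p=-\nu\hat q$, the right-hand side of (2.8) is $O(h\varepsilon)$. With $\sigma=0$, however,

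$$\lim_{\varepsilon\downarrow0}\frac{(\delta,\psi)}{\varepsilon}=\int_{\{0\le\hat q<b\}}\psi^2-\|Q\psi\|^2\le-\tfrac12\|\psi\|^2+ch.$$

Since $\psi=S(A\psi+a_0\psi)$, we have $|(\delta,\psi)|\le c\|S\delta\|\le c\|S_h\delta\|+ch^2\varepsilon$. Here $\rho_y=0$, so (3.10) and (3.11) imply $\|S_h\delta\|\le c\,\mathcal E(u^+,y^+,p^+)$. For all small $h$ and sufficiently small $\varepsilon$, the error is therefore at least $c\varepsilon$, with $c>0$ independent of $h$.

**Example 2.** *The exponents in Theorems 2.2 and 2.3 cannot be increased.*

Take $\hat y=\bar y$. On each simplex, let $\bar p-\hat p$ be the product of the barycentric coordinates. This function has $H^1$-norm $O(h^{-1})$, and its $L^2$-distance from $V_h$ is bounded below. Since $p^+-\hat p\in V_h$, the factor $h$ in (2.8) is optimal.

In Theorem 2.3, the function $p^+$ is quadratic on every triangle. Suppose that $\bar p$ is smooth on a disc and that one of its third derivatives does not vanish there. Taylor expansion and scaling then give $\|\bar p-p^+\|\ge ch^3$ for small $h$.

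**Example 3.** *The regularity assumptions can be verified from the data, whatever the active set is.*

Let $A=-\Delta$ and $a_0=0$. On a rectangle with $a\le0\le b$ and $y_d\in H_0^1(\Omega)$, both $\bar u$ and $\bar y-y_d$ belong to $H_0^1(\Omega)$. Odd reflection gives $\bar y,\bar p\in H^3(\Omega)$. By Theorem 2.3, two solves of the discrete problem on a uniform mesh then yield a control of order $h^3$.

On an arbitrary convex polygon with largest angle $\omega$, let $y_d\in H^1(\Omega)$ and allow any bounds $a<b$. Both right-hand sides in (2.1) belong to $H^1(\Omega)$. The regularity theory for corner domains [10] gives $\bar y,\bar p\in H^k(\Omega)$ for all $k<\min(3,1+\pi/\omega)$. Since $\omega<\pi$, Theorem 2.4 yields an order strictly greater than two after the first correction, on every mesh family satisfying (A1).

## References

[1] T. Apel, A. Rösch, and G. Winkler, *Optimal control in non-convex domains: a priori discretization error estimates*, Calcolo 44 (2007).

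[2] J. Beck, *Balanced two-colorings of finite sets in the square I*, Combinatorica 1 (1981).

[3] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. 3 (1981).

[4] N. Behringer, D. Meidner, and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, arXiv:1802.02918.

[5] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal. 97 (1991).

[6] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp. 31 (1977).

[7] J. Brandts and M. Křížek, *Gradient superconvergence on uniform simplicial partitions of polytopes*, IMA J. Numer. Anal. 23 (2003).

[8] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, 1978.

[9] M. Crouzeix and V. Thomée, *The stability in $L_p$ and $W_p^1$ of the $L_2$-projection onto finite element function spaces*, Math. Comp. 48 (1987).

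[10] M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, 1988.

[11] J. Droniou, N. Nataraj, and D. Shylaja, *The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences*, arXiv:1608.01726.

[12] R. S. Falk, *Approximation of a class of optimal control problems with order of convergence estimates*, J. Math. Anal. Appl. 44 (1973).

[13] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[14] S. Haber, *A modified Monte-Carlo quadrature*, Math. Comp. 20 (1966).

[15] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl. 30 (2005).

[16] Q. Lin and J. Lin, *Finite Element Methods: Accuracy and Improvement*, Science Press, 2006.

[17] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim. 43 (2004).

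[18] L. A. Oganesjan and L. A. Ruhovec, *Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary*, USSR Comput. Math. Math. Phys. 9 (1969).

[19] R. Rannacher and R. Scott, *Some optimal error estimates for piecewise linear finite element approximations*, Math. Comp. 38 (1982).

[20] A. Rösch and B. Vexler, *Optimal control of the Stokes equations: a priori error analysis for finite element discretization with postprocessing*, SIAM J. Numer. Anal. 44 (2006).

[21] A. Rösch and G. Wachsmuth, *Mass lumping for the optimal control of elliptic partial differential equations*, SIAM J. Numer. Anal. 55 (2017).

[22] D. Sevilla and D. Wachsmuth, *Polynomial integration on regions defined by a triangle and a conic*, Proceedings of ISSAC 2010, ACM.

[23] H. J. Stetter, *The defect correction principle and discretization methods*, Numer. Math. 29 (1978).

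[24] J. Xu, *Two-grid discretization techniques for linear and nonlinear PDEs*, SIAM J. Numer. Anal. 33 (1996).

[25] G. Zames and N. A. Shneydor, *Dither in nonlinear systems*, IEEE Trans. Automat. Control 21 (1976).
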